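# Optimal Size of Boolean Threshold Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many threshold units a decoder needs to reconstruct $n$ arbitrary vectors of $\{0,1\}^D$ from codes of $d$ bits. The known bounds, due to Akutsu and Melkman, are $\Omega(\sqrt{Dn/d})$ and $O(\sqrt{Dn})$. We find the correct order for all $n$, $D$ and $d$, together with the leading constant in the main range. For the shortest codes $d=\lceil\log_2 n\rceil$, if $D-d\to\infty$ and $D=o(n)$, the answer is
$$(1+o(1))\sqrt{\frac{8n(D-d)}{\log_2(n/D)}},$$
and it is attained at bounded depth. The construction has a parallel in Huang's distinguishable data sets: the data are stored in the order in which a fixed collection of units becomes active. Further consequences include: the optimal size of the whole autoencoder; the optimal size for memorizing labels of many bits; a rate-distortion formula for inexact decoders; and the optimal constant when connections may skip layers.

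## 1 Introduction

An autoencoder that reproduces its training set through a narrow layer must keep the missing information in its own parameters. The number of units required for this measures how efficiently a neural network can store data. The purpose of this paper is to determine that number for networks of threshold units.

### 1.1 Size of a Decoder

Melkman et al. (2020) showed that any $n$ distinct binary vectors have a seven-layer threshold autoencoder whose middle layer is logarithmic in $n$. Akutsu and Melkman (2021) then studied the size of the decoder. To transform $n$ vectors of dimension $d$ into vectors of dimension $D$, they obtained the lower bound $\Omega(\sqrt{Dn/d})$ and the upper bound $O(\sqrt{Dn})$. Since $d\ge\log_2 n$, this leaves the order of the optimal size open.

The question has two versions, according to whether the codes are prescribed or may be chosen. We solve both. With chosen codes, and with the output units counted, the worst-case size is
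$$\Theta\left(D+\sqrt{\frac{n(D-d)}{\log_2\big(2+n/(D-d)\big)}}\right)\tag{1.1}$$
for all $\lceil\log_2 n\rceil\le d<D$. With prescribed codes, $D-d$ is replaced by $D$. When $D-d\to\infty$ and the first term is negligible, the constant in front of the square root is $\sqrt8$.

### 1.2 Relation to Distinguishable Orders

Huang (2022) treats a decoder as an interpolation problem with many outputs. Three ideas of that paper have counterparts here.

The first is the *distinguishable order* (its definition 11 and proposition 3). The data are arranged so that each new unit is silent on all earlier data. The new unit can then correct the interference of the old units without disturbing what has been fitted. The second is *parameter sharing* (its theorem 3), by which one hidden layer serves many outputs. The third is the *interference-avoiding principle* (its theorem 4), by which a large negative weight silences a unit on the data of another subnetwork.

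In that paper the order is fixed, and the data are stored in the output weights. Here these roles are reversed. The output weights are fixed, and the data are stored in the order. There are $R!$ orders of $R$ units, so an order holds about $\log_2R$ bits per unit. A preceding layer can impose a different order on the same units for each batch of data. The main work is to use this capacity for arbitrary data while losing only a fraction $o(1)$ of it.

### 1.3 Evaluation of the Results

Take $d=\lceil\log_2n\rceil$ and $2d\le D=o(n)$. Then equation 1.1 has order $\sqrt{Dn/\log_2(n/D)}$. Thus the earlier upper bound is never tight in this range. The earlier lower bound has the correct order when $D\le n^{1-c}$ for a fixed $c>0$, and is too small when $D=n^{1-o(1)}$.

The closest result for a single output is classical. Nechiporuk (1964) and Lupanov (1973) showed that the hardest Boolean function of $\ell$ variables needs $(2+o(1))\sqrt{2^\ell/\ell}$ threshold units, when connections may skip layers. The counting method, and the idea that one weight can hold logarithmically many bits, go back to them. Applying their theorem to each output separately gives a size of order $D\sqrt{n/\log_2n}$, so the sharing of units among outputs is essential here. Our theorem 6 extends their theorem to any number $o(2^\ell)$ of outputs.

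### 1.4 Arrangements and Contributions

Section 2 gives the notation and some elementary subnetworks. Section 3 proves the counting bound behind all our lower bounds.

Section 4 contains the main construction, a network with three hidden layers that stores an arbitrary table (theorem 1). Section 5 extends it to arbitrary inputs, which solves the problem for prescribed codes (theorem 2).

Section 6 solves the problem for chosen codes (theorem 3) and treats the whole autoencoder (theorem 4). Sections 7 and 8 generalize the results to inexact reconstruction and to skip connections. Section 9 is a discussion. The appendix proves a probabilistic lemma used in section 4.

## 2 Preliminaries

### 2.1 Notation of Architectures

We write $[E]$ for $1$ if the statement $E$ is true, and for $0$ otherwise.

**Definition 1.** A *unit* computes $[\boldsymbol w^T\boldsymbol z+b\ge0]$, with arbitrary real parameters. A *network* is a sequence of layers of units, each reading only the previous layer. Its *size* is the number of units, including the output units but not the inputs.

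**Definition 2.** A *$d$-decoder* of $X\subset\{0,1\}^D$ is a network with $d$ inputs and $D$ outputs whose range on $\{0,1\}^d$ contains $X$. For $n\ge2$ and $\lceil\log_2n\rceil\le d<D$, let $S(n,D,d)$ be the least $s$ such that every $X$ with $|X|=n$ has a $d$-decoder of size at most $s$.

### 2.2 Several Notes

1. From now on $\log$ has base $2$, $\log^+z=\max(0,\log z)$, and $\ell=\lceil\log n\rceil$. The symbol $\oplus$ denotes addition modulo $2$, and binary matrices act modulo $2$. *Bounded depth* means that the number of layers is at most an absolute constant.

2. For $k\ge1$, put
$$F(n,k)=\sqrt{\frac{nk}{\log(2+n/k)}}.\tag{2.1}$$
If $k'\le k$, then $F(n,k')\le\sqrt{k'/k}\,F(n,k)$. We have $k=o(F(n,k))$ if and only if $n/k\to\infty$. In that case $n^{0.4}=o(F(n,k))$ as well.

3. Copying a bit to the next layer costs one unit. Subnetworks are composed, or run in parallel, with the help of such copies.

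4. The *unary form* of an integer $0\le a\le m$ consists of the bits $[a\ge1],\dots,[a\ge m]$. Every function of $a$ is affine in these bits, since
$$f(a)=f(0)+\sum_{j=1}^m\big(f(j)-f(j-1)\big)[a\ge j].\tag{2.2}$$
In particular, the parity of $a$ is their alternating sum.

5. A conjunction of literals is a unit, and so is a disjunction. Hence any map from $n$ distinct binary vectors to $\{0,1\}^k$ is realized by two layers with $n+k$ units.

6. By note 4, the parity of $t$ bits takes two layers and $t+1$ units. So the product of a binary matrix and a binary vector, both given as inputs, takes bounded depth and polynomial size.

7. The difference of two $t$-bit integers $a\ge b$ takes bounded depth and $O(t)$ units. Indeed, each borrow $c_j=[a\bmod2^j<b\bmod2^j]$ is a unit, and digit $j$ of the difference is $a_j-b_j-c_j+2c_{j+1}$.

## 3 Number of Network Outputs

We count what a network of a given size can do on $n$ points. The method is standard (Nechiporuk, 1964; Cover, 1965). To obtain the correct constant, we use the fact that a weight contributes about $\log(n/s)$ bits in a network of size $s$.

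**Lemma 1.** *Fix $n$ points of $\mathbb R^d$, with repetitions allowed, and let $t=s+d$. On these points the networks of size at most $s$ produce at most $2^G$ different $n$-tuples of outputs, where*
$$G=\left(\frac{t^2}4+t\right)\log^+\frac nt+3t^2.\tag{3.1}$$

*Proof.* There are fewer than $2^s$ sequences of layer widths. Fix one, and determine the values on the $n$ points layer by layer.

Halfspaces of $\mathbb R^f$ have VC dimension $f+1$. By the lemma of Sauer (1972), once the previous layer is determined, a unit with $f$ inputs has at most $\sum_{j\le f+1}\binom nj$ possible vectors of values. With $\theta=\min(1,t/n)$,
$$\sum_{j\le f+1}\binom nj\le\theta^{-(f+1)}(1+\theta)^n\le\theta^{-(f+1)}e^t.\tag{3.2}$$

The sum of $f$ over all units is the number of connections. Every connection joins an even layer to an odd one, so there are at most $t^2/4$ of them. Multiply the bounds of equation 3.2 over the units, and use $st\log e+s\le3t^2$. ∎

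**Proposition 1.** *Suppose that the networks of lemma 1 produce at least $2^{nk}$ tuples, where $k\ge1$ is real. Then $s+d\ge F(n,k)/3$. If $n/k\to\infty$, then $s+d\ge(\sqrt8-o(1))F(n,k)$.*

*Proof.* Write $\eta=\log^+(n/t)$ and $\lambda=\log(2+n/k)\ge1$. Lemma 1 gives $nk\le t^2(2\eta+3)$, that is, $(n/t)^2\le(n/k)(2\eta+3)$. Therefore
$$2\eta\le\lambda+\log(2\eta+3).\tag{3.3}$$
Since $\log(2\eta+3)\le\eta+2$, we get $\eta\le\lambda+2$. So $nk\le9t^2\lambda$, which is the first claim.

If $n/k\to\infty$, then $\lambda\to\infty$ and $t\to\infty$. Equation 3.3 gives $\eta\le(1/2+o(1))\lambda$. Equation 3.1 now yields $nk\le(1/8+o(1))t^2\lambda$. ∎

## 4 Multi-Output Case I

This section deals with a *table* of $n$ entries of $k$ bits. The input is the binary form of an integer $0\le I<n$, and the output is entry $I$. Lemma 2 stores one batch of data in an order of units, proposition 2 assembles the network, and theorem 1 chooses its parameters.

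### 4.1 Mechanism of the Order

Let $B\ge2$ and $\mu\ge1$ be integers, and put
$$Q=2^B,\qquad R=\mu Q,\qquad r=\lceil\log R\rceil,\qquad\nu=1+\lceil Q\sqrt\mu\rceil.\tag{4.1}$$
An element of $\{0,1\}^B$ is called a *symbol*. *Row* $a$ is the set of integers $i$ with $aR\le i<(a+1)R$.

**Definition 3.** A *switch* is a function $[i\ge t(a)]$, where $a$ is the row of $i$ and the *time* $t(a)$ may be chosen separately for each row. The choice $t(a)=(a+1)R$ keeps the switch off throughout row $a$. A *counter* is a sequence of switches whose times are nondecreasing in every row.

Thus the switches of a counter give, in unary form, the number of them that are on.

**Definition 4.** A *bank* consists of the following labeled counters.

- For each symbol $c$, there is a *main counter* of $\mu$ switches with label $c$.
- For each $1\le j\le B$, there is a *spare counter* of $\nu$ switches, whose label is the $j$th unit vector.

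Each switch has the label of its counter. The *value* of the bank at $i$ is the sum modulo $2$ of the labels of all switches that are on.

A bank has $R+B\nu$ switches. Its labels do not depend on the data.

We also need an auxiliary vector. For an integer $i\ge0$ with binary digits $i_0,i_1,\dots$, least significant first, let
$$\varphi(i)=\big(i_0,\ i_1,\ (1-i_0)i_1,\ \dots,\ (1-i_0)i_{r-1}\big)\in\{0,1\}^{r+1}.\tag{4.2}$$
Checking even and odd $i\ge1$ separately gives
$$\varphi(i)\oplus\varphi(i-1)=(1,\ 1-i_0,\ i_1,\ \dots,\ i_{r-1}).\tag{4.3}$$
This vector is nonzero and determines $i$ modulo $2^r$. Since $R\le2^r$, the vectors of equation 4.3 are distinct within a row.

**Lemma 2.** *Let an arbitrary symbol $y_i$ be given for each $i$ of a row. There are a binary $B\times(r+1)$ matrix $A$ and times for the switches of a bank such that, throughout the row, the value of the bank is $y_i\oplus A\varphi(i)$.*

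*Proof.* We begin with an example. Take three switches with labels $01,10,11$. Turning them on in this order produces the values $01,11,00$. Turning them on in the order $11,01,10$ produces $11,10,00$. So the same switches can serve different data in different rows. The difficulty is that the data may call for one label too often, and the matrix $A$ is used to prevent this.

In general, put $z_i=y_i\oplus A\varphi(i)$. Let $\Delta_i=z_i$ for the first $i$ of the row. For the other $R-1$ integers, let
$$\Delta_i=z_i\oplus z_{i-1}=y_i\oplus y_{i-1}\oplus A\big(\varphi(i)\oplus\varphi(i-1)\big).\tag{4.4}$$
Let $n_c$ be the number of these $R-1$ increments that equal $c$. By equation 4.3 and lemma 5 of the appendix, we can choose $A$ so that
$$\sum_c\max(0,n_c-\mu)\le Q\sqrt\mu.\tag{4.5}$$

Go through the row in increasing order. At $i$, if the main counter with label $\Delta_i$ has an unused switch, give its first unused switch the time $i$. Otherwise call $i$ an *overflow*. In that case, for each nonzero coordinate $j$ of $\Delta_i$, give the time $i$ to the first unused switch of spare counter $j$. Switches that are never used stay off.

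By equation 4.5, and allowing one more for the first integer of the row, there are at most $1+Q\sqrt\mu\le\nu$ overflows. So no spare counter is exhausted. The labels of the switches with time $i$ sum to $\Delta_i$, and these switches are off at all earlier integers of the row. The value of the bank at $i$ is therefore the sum of the increments up to $i$, which is $z_i$. ∎

**Remark.** The integers of a row are in distinguishable order in the sense of Huang (2022). The switches with time $i$ do not influence earlier data, and their labels correct the interference of all earlier switches.

### 4.2 Construction Method

**Proposition 2.** *Let $p\le n$ be a power of two. With the notation of equation 4.1, put*
$$N=\lceil n/p\rceil,\qquad g=\lceil pk/B\rceil,\qquad U=Q/2+r+2.$$
*Every table of $n$ entries of $k$ bits is realized by a network with three hidden layers and size at most*
$$\frac NR+g\big(R+B\nu+B(r+1)+BU\big)+k+2\ell+r+1.\tag{4.6}$$

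*Proof.* Write the input as $I=pi+h$ with $0\le h<p$. The digits of $i$ and $h$ are among those of $I$. Let *word* $i$ be the concatenation of the entries $pi,\dots,pi+p-1$, cut into $g$ symbols. Missing bits, entries and words are filled with zeros, so that there are $\lceil N/R\rceil$ complete rows of words.

We use one bank for each of the $g$ symbol positions, and apply lemma 2 to every bank and every row. For a given bank, denote the resulting matrix of row $a$ by $A(a)$.

**First layer.** It contains the *row units* $[i\ge aR]$ for $1\le a<\lceil N/R\rceil$, copies of the $\ell$ inputs, and the $r+1$ coordinates of $\varphi(i)$. Each of these coordinates is a conjunction of literals. The row units give the row number in unary form. By equation 2.2, any function of the row number is affine in them.

**Second layer.** It contains the switches of all the banks. A switch $[i-t(a)\ge0]$ is a unit, because both $i$ and $t(a)$ are affine in the first layer. For each bank we also add the $B(r+1)$ *mask units*
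$$[A_{jq}(a)+\varphi_q(i)\ge2]=A_{jq}(a)\varphi_q(i),\qquad1\le j\le B,\quad1\le q\le r+1.\tag{4.7}$$
Finally we copy the digits of $h$, of which there are at most $\ell$.

**Third layer.** Consider coordinate $j$ of the symbol belonging to one bank. Let $V$ be the sum of the following terms:

- the alternating sum of the switches of each counter whose label has coordinate $j$ equal to $1$;
- the $r+1$ mask units of equation 4.7 with this $j$.

Each alternating sum is $0$ or $1$, and equals the parity of the number of switches that are on in its counter. There are $Q/2+1$ such counters. So $V$ is linear in the second layer and is an integer with $0\le V\le U$. By lemma 2, its parity is the required bit of word $i$.

Padding bits are ignored. Any other bit belongs to entry $pi+h'$ for some fixed $h'$. For this bit we use the $U$ units
$$[V-U\operatorname{dist}(h,h')\ge u],\qquad u=1,\dots,U.\tag{4.8}$$
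Here $\operatorname{dist}$ is the Hamming distance between the binary forms, which is affine in the digits of $h$. If $h=h'$, the alternating sum of these units is the required bit. If $h\ne h'$, all of them are off. This resembles the interference-avoiding principle.

**Output layer.** For each of the $k$ coordinates of an entry, add the corresponding alternating sums over all $h'$, and compare the result with $1$. Only $h'=h$ contributes, so the output is entry $I$.

The third layer has $pkU\le gBU$ units. Adding the four layers gives equation 4.6. ∎

### 4.3 General Result

**Theorem 1.** *Every table of $n$ entries of $k$ bits is realized by a network with at most three hidden layers and size $O(k+F(n,k))$. As $n/k\to\infty$, the size is at most $(\sqrt8+o(1))F(n,k)$.*

*Proof.* Let $x=n/k\to\infty$ and $\lambda=\log x$. In proposition 2, take the power of two $p$ with $\lambda^2\le p<2\lambda^2$, and set
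$$B=\lfloor\lambda/2-6\log\lambda\rfloor,\qquad\mu=\left\lceil\sqrt{N/g}\,/\,Q\right\rceil.\tag{4.9}$$
Both $n/p$ and $pk/B$ tend to infinity, so $N=(1+o(1))n/p$ and $g=(1+o(1))pk/B$. It follows that
$$\sqrt{N/g}=\Theta(\sqrt x\,\lambda^{-3/2}),\qquad Q=\Theta(\sqrt x\,\lambda^{-6}),\qquad\mu=\Theta(\lambda^{9/2}).$$
Hence $R=(1+o(1))\sqrt{N/g}$ and $r=O(\lambda)$. Moreover,
$$B\nu=O(R\lambda^{-5/4}),\qquad B(r+1)+BU=O(R\lambda^{-7/2}).$$
By note 2, $k+2\ell+r+1=o(F(n,k))$. The other terms of equation 4.6 sum to
$$\frac NR+(1+o(1))gR=(2+o(1))\sqrt{Ng}=(2+o(1))\sqrt{\frac{2nk}\lambda}.\tag{4.10}$$
This proves the second claim.

All the error terms are bounded in terms of $x$ alone. So the first claim holds when $x$ exceeds an absolute constant. For smaller $x$, note 5 gives size $n+k=O(k)$. ∎

**Remark.** Almost all the units are row units or switches, and the two kinds are asymptotically equal in number. Each connection between them holds about $\frac12\log(n/k)$ bits, which is the most that section 3 permits.

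## 5 Multi-Output Case II

We now replace the consecutive integers of section 4 by arbitrary inputs. Lemma 3 is the familiar two-stage search behind square-root constructions such as those of G.-B. Huang (2003) and Melkman et al. (2020). In theorem 2, short labels are handled by linear systems modulo $2$, as in the retrieval structures of Dietzfelbinger and Pagh (2008) and Porat (2009).

### 5.1 Rank of an Input

**Lemma 3.** *Let $Z$ be an affine function of $d$ input bits, and let $\tau_1\le\dots\le\tau_M$ be real numbers. The binary form of $\rho=|\{j:\tau_j\le Z\}|$ is computed by three layers with $O(d+\sqrt M)$ units.*

*Proof.* Let $q$ be the least power of two with $q^2>M$. For $M<j<q^2$, let $\tau_j$ be one number exceeding $\tau_M$ and all values of $Z$.

The first layer copies the inputs and computes $[Z\ge\tau_{jq}]$ for $1\le j<q$. This is the unary form of $a=\lfloor\rho/q\rfloor$. The second layer copies that form and computes $[Z\ge\tau_{aq+j}]$ for $1\le j<q$. These are units by equation 2.2, and they give the unary form of $\rho\bmod q$. The third layer converts both numbers to binary, again by equation 2.2. ∎

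### 5.2 General Result

**Theorem 2.** *Fix any $n\ge2$ distinct vectors of $\{0,1\}^d$. Let $s$ be the least size that suffices to realize every assignment of labels from $\{0,1\}^k$ to them.*

*(a) Always $s=O(d+k+F(n,k))$. If $d\le k$, then $s=\Theta(k+F(n,k))$.*

*(b) If $d+k=o(F(n,k))$, then $s=(\sqrt8+o(1))F(n,k)$.*

*The upper bounds hold at bounded depth.*

*Proof.* There are $2^{nk}$ assignments, and $s\ge k$. So the lower bounds follow from proposition 1.

When $n/k$ is bounded, note 5 gives size $O(k)$. It remains to construct, as $n/k\to\infty$, a network of bounded depth and size
$$(\sqrt8+o(1))F(n,k)+O(d).\tag{5.1}$$

**Case 1: $k\ge\ell^2$ or $d\ge\sqrt n$.** Read the input as a binary integer. Lemma 3 computes its position among the $n$ given vectors with $O(d+\sqrt n)$ units. In this case that is $O(d)+o(F(n,k))$. Then apply theorem 1.

**Case 2: $k<\ell^2$ and $d<\sqrt n$.** There are three steps.

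First, we shorten the input. Choose the weights of a linear form $Z$ independently and uniformly from $\{0,\dots,n^2-1\}$. Two distinct inputs have the same value with probability at most $n^{-2}$. So some choice makes $Z$ injective on the given vectors, and $0\le Z<2^{3\ell}$.

In base $2^{\lceil3\ell/4\rceil}$, the number $Z$ has at most four digits. Compute them from the highest to the lowest by lemma 3. At each stage, the remainder is affine in the inputs and in the bits already found. We obtain the binary form $\boldsymbol z\in\{0,1\}^{3\ell}$ of $Z$ with $O(d+n^{3/8})$ units.

Second, sort the vectors by $Z$ and cut them into $N=\lceil n/b\rceil$ consecutive blocks of at most $b=\ell^2$ vectors. Lemma 3 computes the block number $j$ with $O(d+\sqrt n/\ell)$ units. The first two steps thus cost $O(d)+o(F(n,k))$.

Third, we interpolate each block. Let $\beta=2\lceil\log b\rceil$. A random binary $\beta\times3\ell$ matrix identifies two given distinct vectors with probability $2^{-\beta}\le b^{-2}$. So each block $j$ has a matrix $H_j$ that is injective on its vectors $\boldsymbol z$.

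Choose a uniformly random function $\psi:\{0,1\}^\beta\to\{0,1\}^{b+\ell}$. The vectors $\psi(H_j\boldsymbol z)$ of one block are linearly dependent with probability less than $2^b/2^{b+\ell}=2^{-\ell}$. Since $N\le2^\ell$, we can fix one $\psi$ for which they are linearly independent in every block. Then each block has a binary $k\times(b+\ell)$ matrix $W_j$ such that
$$W_j\,\psi(H_j\boldsymbol z)\tag{5.2}$$
is the required label for every vector of the block.

Store the pairs $(H_j,W_j)$ in a table of $N$ entries of
$$K=3\ell\beta+k(b+\ell)=(1+o(1))kb$$
bits. We have $NK=(1+o(1))nk$. Both $\log(N/K)$ and $\log(n/k)$ equal $(1+o(1))\log n$. By theorem 1, the table takes at most $(\sqrt8+o(1))F(n,k)$ units. By notes 5 and 6, equation 5.2 is evaluated at bounded depth with a number of units polynomial in $\ell$. This proves equation 5.1. ∎

**Remark.** With $k=D$, this theorem solves the decoder problem for prescribed codes. The answer is the same for every choice of the codes.

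**Corollary 1.** *Fix $n$ unit vectors of $\mathbb R^p$ with pairwise distances at least $\delta$, and suppose that $p+k+\delta^{-1}\log n=o(F(n,k))$. The least size that suffices for all their labelings by $\{0,1\}^k$ is $(\sqrt8+o(1))F(n,k)$.*

*Proof.* A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By the union bound, some layer of $\lceil2\pi\delta^{-1}\ln n\rceil$ units maps the points to distinct binary vectors. Apply theorem 2 to them. The lower bound is proposition 1. ∎

**Remark.** For $k=1$, Vershynin (2020) and Rajput et al. (2021) memorize separated points with $\sqrt n$ units up to logarithmic factors, plus a term depending on $\delta$. The random first layer is the one used by Rajput et al. Under the conditions of the corollary, the optimal number is $(1+o(1))\sqrt{8n/\log n}$.

## 6 Size of Autoencoders

When the codes may be chosen, they can carry $d$ bits of each vector. But $\ell$ of those bits are also needed to address the table. Sorting lets the same bits do both jobs. Lemma 4 implements the encoding of sorted lists due to Elias (1974) and Fano (1971).

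### 6.1 Sorted Data

**Lemma 4.** *Let $0\le u_0\le\dots\le u_{n-1}<2^\ell$ be integers. The map $i\mapsto u_i$, in binary form, is realized at bounded depth with $O(F(n,1))$ units.*

*Proof.* We may assume that $n$ is large. The numbers $P_i=u_i+i$ are strictly increasing and less than $3n$. Mark these positions in a bit string. Cut the string into $M=\lceil3n/b\rceil$ blocks of length $b$, where $b$ is the power of two with $\ell<b\le2\ell$. Number the blocks from $0$, and let $\tau_j$ be the number of marks before block $j$.

The block containing $P_i$ is $j=|\{1\le j'<M:\tau_{j'}\le i\}|$. Lemma 3 computes it with $O(\sqrt{n/\ell})$ units. A table of $M$ entries of $\Theta(\ell)$ bits then returns $\tau_j$ and the contents of block $j$. By theorem 1, this also takes $O(\sqrt{n/\ell})$ units.

For $1\le t<b$, we have $P_i-jb\ge t$ if and only if $\tau_j$ plus the number of marks in the first $t$ places of the block is at most $i$. Each of these conditions is a unit. They give the unary form of $P_i-jb$, and hence its binary form. Joining this to the digits of $j$ gives $P_i$. Finally subtract $i$ by note 7. These last steps take $O(\ell)$ units. ∎

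### 6.2 Main Results

**Theorem 3.** *Let $n\ge2$, $\lceil\log n\rceil\le d<D$ and $k=D-d$. Then, with absolute constants,*
$$S(n,D,d)=\Theta\big(D+F(n,k)\big).\tag{6.1}$$
*If $k\to\infty$ and $D=o(F(n,k))$, then*
$$S(n,D,d)=(\sqrt8+o(1))F(n,k).\tag{6.2}$$
*The upper bounds hold at bounded depth.*

*Proof.* **Upper bounds.** Sort $X$ lexicographically as $x_0,\dots,x_{n-1}$. Write $x_i=(u_i,v_i,w_i)$, where the three parts have $\ell$, $k$ and $d-\ell$ bits. Give $x_i$ the code $(i,w_i)$, which has $d$ bits.

The decoder computes $u_i$ by lemma 4, computes $v_i$ by theorem 1, and copies $w_i$. Apart from the table of theorem 1, it uses $O(D+F(n,1))$ units. Since $F(n,1)\le F(n,k)/\sqrt k$, both upper bounds follow.

**Lower bounds.** Let $s=S(n,D,d)$. Every ordered $n$-tuple of distinct vectors of $\{0,1\}^D$ is produced by a network of size at most $s$ from some ordered tuple of distinct codes. So, for some tuple of codes, the number of tuples produced is at least
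$$\prod_{j=0}^{n-1}\frac{2^D-j}{2^d-j}\ge2^{nk}.$$
Apply proposition 1. For equation 6.1, use $s\ge D>d$. For equation 6.2, use $d=o(F(n,k))$, and observe that $n/k\to\infty$ by note 2. ∎

**Remark 1.** For $d=\ell$, the conditions of equation 6.2 are equivalent to $D-d\to\infty$ and $D=o(n)$. Then $\log(2+n/k)=(1+o(1))\log(n/D)$, which gives the formula of the abstract.

**Remark 2.** One can also store the whole vectors by theorem 1, using only three hidden layers. This gives the optimal order when $D\ge2d$. It gives the optimal constant when $d=o(D)$ and $D=o(n)$.

**Remark 3.** At any sufficiently large fixed depth, the optimal width of a decoder also has the order of equation 6.1.

**Definition 5.** An *autoencoder* of $X$ with code length $d$ is a network that maps each $x\in X$ to itself and has a hidden layer of exactly $d$ units.

**Theorem 4.** *Let $\lceil\log n\rceil\le d<D$ and $k=D-d$. Suppose that $k/\log\log n\to\infty$ and $D=o(F(n,k))$. The least size that suffices for an autoencoder with code length $d$ of every set of $n$ vectors of $\{0,1\}^D$ is $(\sqrt8+o(1))F(n,k)$. It is attained at bounded depth.*

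*Proof.* The layers after the code form a $d$-decoder, so theorem 3 gives the lower bound.

For the upper bound, we need an encoder $x_i\mapsto(i,w_i)$ for the codes in the proof of theorem 3. The part $w_i$ is copied. Let $b$ be the power of two with $\ell<b\le2\ell$. Lemma 3 computes $\lfloor i/b\rfloor$ with $O(D+\sqrt{n/\ell})$ units. Theorem 2(a) computes $i\bmod b$, a label of $\log b$ bits, with $O(D+F(n,\log b))$ units. Since $\log b=o(k)$, note 2 shows that the encoder has size $o(F(n,k))$. ∎

**Remark.** For worst-case data, an optimal autoencoder therefore has all but a fraction $o(1)$ of its units in the decoder.

## 7 Distortion Generalization

Akutsu and Melkman (2021) also reduced the width of a decoder by allowing a small average Hamming error. We determine the saving in size for every fixed error rate. Let $H$ be the binary entropy function.

**Definition 6.** Let $S_\varepsilon(n,D,d)$ be defined as in definition 2, but with a weaker requirement: the Hamming distance from $x$ to the range of the decoder, averaged over $x\in X$, is at most $\varepsilon D$.

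**Theorem 5.** *Fix $0<\varepsilon<1/2$ and $c>0$, and put $\kappa=(1-H(\varepsilon))D-d$. If $d\ge\lceil\log n\rceil$, $\kappa\ge cD$ and $D=o(n)$, then*
$$S_\varepsilon(n,D,d)=(\sqrt8+o(1))F(n,\kappa).\tag{7.1}$$
*The upper bound holds at bounded depth, with error at most $\varepsilon D$ on every vector.*

*Proof.* We use the standard estimate that a Hamming ball of radius $\varepsilon t$ in $\{0,1\}^t$ has at most $2^{H(\varepsilon)t}$ and at least $2^{H(\varepsilon)t-O(\log t)}$ points. The assumptions imply $\kappa\to\infty$ and $D=o(F(n,\kappa))$.

**Upper bound.** Let an integer $\beta$ tend to infinity so slowly that $\beta=o(D)$ and $2^\beta D=o(F(n,\kappa))$. Let $v$ be the number of points of a ball of radius $\varepsilon\beta$ in $\{0,1\}^\beta$. If we take $\lceil\beta2^\beta/v\rceil$ random centers, their balls miss some point with probability at most $2^\beta e^{-\beta}<1$. So there is a covering whose centers can be named with $(1-H(\varepsilon)+o(1))\beta$ bits.

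Cut each $x\in X$ into blocks of length $\beta$, and replace each block by the name of a center within distance $\varepsilon\beta$. Keep the fewer than $\beta$ remaining bits unchanged. This gives at most $n$ strings of length $D'$, where $D'-d=(1+o(1))\kappa$. Enlarge this set to exactly $n$ strings and apply theorem 3. By note 5, two more layers with $O(2^\beta D)$ units replace the names by the centers.

**Lower bound.** Since $n\le2^{D-1}$, there are at least $2^{(D-1)n}$ ordered tuples of distinct vectors. One output tuple is within total distance $\varepsilon nD$ of at most $2^{H(\varepsilon)nD}$ of them. There are $2^{dn}$ tuples of codes, with repetitions allowed. So some tuple of codes yields at least $2^{n(\kappa-1)}$ output tuples, and proposition 1 applies. ∎

## 8 Skip-Connection Generalization

We finally consider the model of Nechiporuk and Lupanov. The units are listed in order, each may read the inputs and all earlier units, and the last units are the outputs.

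**Theorem 6.** *In this model, the size bounds of theorems 1 to 5 hold with $\sqrt8$ replaced by $2$. No bound on the depth is asserted.*

*Proof.* In lemma 1, the number of connections is now at most $t^2/2$, and there is one fully connected architecture of each size. So $t^2/4$ is replaced by $t^2/2$. The proof of proposition 1 then gives the same first claim, and the constant $2$ in the second. All the lower bounds follow as before.

In each upper bound, the leading term comes from a single use of theorem 1. It therefore suffices to improve that theorem. Fix an integer $T\ge2$, let $P=T(T-1)/2$, and let $n/k\to\infty$. Split the table into $P$ consecutive parts of $\lceil n/P\rceil$ entries, padding if necessary. By notes 4 and 7, $O(P+\ell)$ units compute the indicators of the parts and the address within the current part.

Construct the network of theorem 1 for each part, with the same parameters. By equation 4.10, each has at most $w$ row units, at most $w$ switches, and $o(w)$ other units, where
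$$w=(\sqrt2+o(1))F(n,k)/\sqrt P.$$
Every row unit has the form $[i+\text{constant}\ge0]$, where $i$ is the word number within the part. Every switch has the same form with an additional linear function of the row units.

Take $T$ successive *pools* of $w$ units, and index the parts by the pairs $\alpha<\beta$ of pools. Part $(\alpha,\beta)$ uses pool $\alpha$ as its row units and pool $\beta$ as its switches. The weights from pool $\alpha$ to pool $\beta$ are those of this part. Every pool unit also reads $i$ with coefficient $1$, and receives its bias from the indicators of the parts. When the current part does not use the unit, this bias is so negative that the unit is off.

On an input of part $(\alpha,\beta)$, all other pools are off. So pools $\alpha$ and $\beta$ compute exactly the row units and switches of that part. The remaining units of each part are kept separately and placed after the pools. A further $O(Pk)$ units select the output of the current part. The size is
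$$(1+o(1))Tw=\left(2\sqrt{\frac T{T-1}}+o(1)\right)F(n,k).$$
Since $T$ can be arbitrarily large, the theorem follows. ∎

## 9 Discussion

An optimal decoder stores the $n(D-d)$ bits that the codes cannot carry. With $s$ units it has at most about $s^2/4$ connections, and each can hold about $\frac12\log(n/(D-d))$ bits. Our results show that both limits can be reached at once, for every data set. The mechanism is a distinguishable order that changes from one batch of data to the next.

Three refinements are not settled here. When $D-d$ stays bounded, theorem 3 gives the order but not the constant. When $D-d=O(\log\log n)$, we have not shown that the encoder is negligible. We also do not know whether two hidden layers can attain the constant $\sqrt8$ of theorem 1.

## Appendix

The following lemma supplies equation 4.5. It rests on the pairwise independence of random linear maps, as in Carter and Wegman (1979).

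**Lemma 5.** *Let $Q=2^B$ and $J\le\mu Q$. Let $v_1,\dots,v_J$ be distinct nonzero vectors of $\{0,1\}^{r+1}$, and let $c_1,\dots,c_J\in\{0,1\}^B$ be arbitrary. There is a binary $B\times(r+1)$ matrix $A$ such that the numbers $n_c=|\{j:c_j\oplus Av_j=c\}|$ satisfy*
$$\sum_{c\in\{0,1\}^B}\max(0,n_c-\mu)\le Q\sqrt\mu.$$

*Proof.* Choose $A$ uniformly at random. Two distinct nonzero binary vectors are linearly independent modulo $2$. Hence the symbols $c_j\oplus Av_j$ are uniform and pairwise independent. Each $n_c$ thus has mean $J/Q\le\mu$ and variance at most $\mu$, so
$$\mathbb E\max(0,n_c-\mu)\le\mathbb E\,|n_c-\mathbb En_c|\le\sqrt\mu.$$
Sum over the $Q$ symbols, and choose an $A$ for which the sum is at most its expectation. ∎

## References

Akutsu, T., & Melkman, A. A. (2021). On the size and width of the decoder of a Boolean threshold autoencoder. arXiv:2112.10933.

Carter, J. L., & Wegman, M. N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 143–154.

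Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Dietzfelbinger, M., & Pagh, R. (2008). Succinct data structures for retrieval and approximate membership. In *Proceedings of ICALP*.

Elias, P. (1974). Efficient storage and retrieval by content and address of static files. *Journal of the ACM*, 21, 246–260.

Fano, R. M. (1971). On the number of bits required to implement an associative memory. Memorandum 61, Computation Structures Group, MIT.

Huang, C. (2022). Theoretical exploration of solutions of feedforward ReLU networks. arXiv:2202.01919.

Huang, G.-B. (2003). Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Transactions on Neural Networks*, 14, 274–281.

Lupanov, O. B. (1973). On the synthesis of circuits of threshold elements (in Russian). *Problemy Kibernetiki*, 26, 109–140.

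Melkman, A. A., Guo, S., Ching, W.-K., Liu, P., & Akutsu, T. (2020). On the compressive power of Boolean threshold autoencoders. arXiv:2004.09735.

Nechiporuk, E. I. (1964). On the synthesis of circuits of threshold elements (in Russian). *Problemy Kibernetiki*, 11, 49–62.

Porat, E. (2009). An optimal Bloom filter replacement based on matrix solving. In *Proceedings of CSR*.

Rajput, S., Sreenivasan, K., Papailiopoulos, D., & Karbasi, A. (2021). An exponential improvement on the memorization capacity of deep threshold networks. In *Advances in Neural Information Processing Systems*, 34.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147.

Vershynin, R. (2020). Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM Journal on Mathematics of Data Science*, 2, 1004–1033.
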